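# A SHORT PROOF OF THE VOLUME RATIO THEOREM FOR THE K NEAREST DEPTH NEIGHBOURS METHOD

Claude

*Autonomous unpublished manuscript*

The k nearest depth neighbours (kNDN) classifier of Vencálek and Hlubinka compares the volumes of several neighbourhoods of a point, each holding $k$ training points of one group. Their main theorem concerns two elliptically symmetric distributions and neighbourhoods built from the true Mahalanobis distances. It states that, at a point where both densities are positive, the ratio of the volumes converges in probability to the inverse ratio of the prior-weighted densities, provided that $k\to\infty$ and $k/n\to0$. We prove this theorem from the mean and variance of one binomial count. The radial functions of the densities are assumed continuous, but the original monotonicity assumption is not needed.

*Keywords:* Bayes classifier, data depth, elliptical symmetry, k nearest depth neighbours

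*Classification:* 62H30, 62G20

## 1. INTRODUCTION

Nearest neighbour methods, which go back to Fix and Hodges [3], rest on the observation that a small region suffices to collect $k$ observations where the density is high. Loftsgaarden and Quesenberry [6] turned it into a consistent density estimator based on the volume of a ball. Further consistency results were obtained by Moore and Yackel [7] and by Devroye and Wagner [2].

Data depth offers regions adapted to the shape of the distribution. Fraiman, Liu and Meloche [4] used depth for density estimation, and Ghosh and Chaudhuri [5] studied classification by maximal depth. A modified nearest neighbour classifier was proposed in Vencálek's thesis on depth-based discrimination [8].

This note concerns the kNDN classifier of Vencálek and Hlubinka [9]. Their Theorem 3.2 links it to the Bayes rule when the distributions are elliptically symmetric, with continuous decreasing radial functions, and the true Mahalanobis distances are used. Their proof, the only one known to us, has three steps and treats two groups at once.

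We treat one group at a time and test the random neighbourhood against a non-random one of prescribed *volume*, whereas [9] prescribes *probability*. This makes the first two of the three steps unnecessary. The counting device is classical. Replacing a statement about the $k$th neighbour by a statement about the number of points in a fixed set is standard for order statistics. It underlies [2] and [7], and it appears in the third step of [9]. Our contribution is to observe that, on the volume scale, this device proves the whole theorem. No result of these papers is used in the proof.

Section 2 fixes the notation and Section 3 states the results. Section 4 compares the argument with the earlier ones, and Section 5 delimits its scope. The complete proofs are in the Appendix.

## 2. SUPERVISED CLASSIFICATION

Let $P_1,\dots,P_K$, $2\le K<\infty$, be distributions on $\mathbb R^d$ with densities $f_1,\dots,f_K$ with respect to the Lebesgue measure $\lambda_d$. Let $\pi_1,\dots,\pi_K$ be positive prior probabilities. The training set consists of independent pairs $(\boldsymbol X_1,Y_1),\dots,(\boldsymbol X_n,Y_n)$. The group label $Y_j$ equals $i$ with probability $\pi_i$, and given $Y_j=i$, the point $\boldsymbol X_j$ has distribution $P_i$. The points thus form a sample from the mixture $\sum_i\pi_iP_i$. We write $n_i$ for the number of them in group $i$.

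A classifier predicts the label $Y$ of a new, independent pair $(\boldsymbol X,Y)$ with the same distribution. The smallest possible probability of misclassification is

$$
R^*=1-\int_{\mathbb R^d}\max_i\pi_if_i(\boldsymbol x)\,\mathrm d\boldsymbol x. \tag{1}
$$

It is attained by the Bayes rule, which chooses a group maximising $\pi_if_i(\boldsymbol x)$.

## 3. CLASSIFICATION USING VOLUMES OF DEPTH NEIGHBOURHOODS

### 3.1. Construction of the neighbourhoods

For each group $i$, assume:

**(Q1)** $f_i(\boldsymbol y)=\gamma|\boldsymbol\Sigma_i|^{-1/2}g_i(M_i(\boldsymbol y))$, where $\gamma>0$ is a constant, $\boldsymbol\Sigma_i$ is positive definite, and $M_i(\boldsymbol y)=[(\boldsymbol y-\boldsymbol\mu_i)^T\boldsymbol\Sigma_i^{-1}(\boldsymbol y-\boldsymbol\mu_i)]^{1/2}$;

**(Q2′)** the radial function $g_i:[0,\infty)\to[0,\infty)$ is continuous.

Condition (Q1) is that of [9]. Condition (Q2) of [9] consists of (Q2′) and a monotonicity requirement on $g_i$. As in [9], the numbers of neighbours $k_n$ are positive integers satisfying

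$$
k_n\to\infty,\qquad k_n/n\to0. \tag{2}
$$

For $\boldsymbol x\in\mathbb R^d$ and $h\ge0$, consider the shell

$$
O_i^M(\boldsymbol x,h)=\{\boldsymbol y\in\mathbb R^d: M_i(\boldsymbol x)\le M_i(\boldsymbol y)\le M_i(\boldsymbol x)+h\}.
$$

It is a one-sided depth neighbourhood of $\boldsymbol x$ for any depth that is a strictly decreasing function of $M_i$, such as the Mahalanobis depth $1/(1+M_i^2)$. The shell lies between two similar ellipsoids. If $\omega_d$ denotes the volume of the unit ball, then

$$
\lambda_d\big(O_i^M(\boldsymbol x,h)\big)=\omega_d|\boldsymbol\Sigma_i|^{1/2}\big[(M_i(\boldsymbol x)+h)^d-M_i(\boldsymbol x)^d\big]. \tag{3}
$$

**Definition 3.1.** List the training points of group $i$ as $\boldsymbol X_{i:1},\dots,\boldsymbol X_{i:n_i}$ in increasing order of $M_i$. Let $m_i(n)$ be the number of them at which $M_i$ is smaller than $M_i(\boldsymbol x)$. Put

$$
C_i(n)=M_i(\boldsymbol X_{i:m_i(n)+k_n})-M_i(\boldsymbol x),
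\qquad
\widehat p_{i,n}(\boldsymbol x)=\frac{k_n}{n\,\lambda_d\big(O_i^M(\boldsymbol x,C_i(n))\big)}.
$$

If $m_i(n)+k_n>n_i$, both $C_i(n)$ and the volume are taken to be infinite. We use the conventions $1/\infty=0$ and $1/0=\infty$.

The width $C_i(n)$ is the one considered in [9]. Directly from its definition, for every finite $h\ge0$,

$$
C_i(n)\le h\iff O_i^M(\boldsymbol x,h)\text{ contains at least }k_n\text{ training points of group }i. \tag{4}
$$

### 3.2. Convergence of the volumes and optimality

**Theorem 3.2.** Assume (Q1), (Q2′) and (2). For every fixed $\boldsymbol x\in\mathbb R^d$ and every group $i$,

$$
\widehat p_{i,n}(\boldsymbol x)\to\pi_if_i(\boldsymbol x)\quad\text{in probability as }n\to\infty. \tag{5}
$$

In particular, if $f_1(\boldsymbol x)>0$ and $f_2(\boldsymbol x)>0$, then both volumes below are positive and finite with probability tending to one, and

$$
\frac{\lambda_d\big(O_1^M(\boldsymbol x,C_1(n))\big)}{\lambda_d\big(O_2^M(\boldsymbol x,C_2(n))\big)}\to\frac{\pi_2f_2(\boldsymbol x)}{\pi_1f_1(\boldsymbol x)}\quad\text{in probability as }n\to\infty. \tag{6}
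$$

For $K=2$, statement (6) is Theorem 3.2 of [9], with (Q2) weakened to (Q2′). Statement (5) also covers points where a density vanishes. The usual argument for plug-in rules (see, e. g., [1]) therefore gives the following consequence.

**Corollary 3.3.** Assume (Q1), (Q2′) and (2). Let $c_n(\boldsymbol x)$ be the smallest index $i$ minimising $\lambda_d\big(O_i^M(\boldsymbol x,C_i(n))\big)$, the shells being built from the true $\boldsymbol\mu_i$ and $\boldsymbol\Sigma_i$. Then $\mathrm P(c_n(\boldsymbol X)\ne Y)\to R^*$.

## 4. COMPARISON WITH EARLIER PROOFS

The proof in [9] first chooses a shell $O_i$ for each group with $\pi_iP_i(O_i)=k/n$. It bounds the ratio of their volumes using radial integrals and the monotonicity of $g_i$. Next, it introduces four further shells, of masses $(k\pm k^{3/4})/n$, and extends the bound to all pairs of intermediate widths. Finally, it traps the two random widths in these ranges by applying Chebyshev's inequality to binomial counts.

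The first two steps serve to convert probabilities into volumes. When the test shell has a prescribed volume, no conversion is needed, because the event $\widehat p_{i,n}(\boldsymbol x)\ge t$ is exactly a binomial tail event. The radial integrals, the monotonicity, the auxiliary scale $k^{3/4}$ and the uniform bound over pairs of widths all drop out.

One could instead adapt the method of Loftsgaarden and Quesenberry [6] from balls to shells. That route requires the beta distribution of the probability content of the random neighbourhood, a proof that this neighbourhood shrinks, and a limit of density averages over random sets. One would also have to account for the random group sizes and for the possibility that fewer than $k_n$ points lie beyond $\boldsymbol x$. In the proof below, the density is averaged only over non-random sets, and the binomial count covers the last two issues without a separate argument.

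## 5. CONCLUDING REMARKS

Elliptical symmetry enters the proof through two facts only. The shells form a nested family whose volume grows continuously and strictly from zero, and the density is nearly constant on a thin shell. In particular, the centre $\boldsymbol x=\boldsymbol\mu_i$ needs no special treatment.

Like the original theorem, our results concern exact volumes of shells defined by the true Mahalanobis distances. The implementation in [9] uses empirical depths and convex hulls, and we make no claim about the additional error that these introduce.

## APPENDIX

**Proof of Theorem 3.2:** Fix $\boldsymbol x$, $i$ and $t>0$, and write $a=\pi_if_i(\boldsymbol x)$. The volume (3) increases continuously and strictly from $0$ to $\infty$ with $h$. Hence there is a non-random shell $S_n=O_i^M(\boldsymbol x,h_n)$ with

$$
\lambda_d(S_n)=\frac{k_n}{nt},
$$

and $h_n\to0$ because $k_n/n\to0$. Let $Z_n$ be the number of training points of group $i$ in $S_n$. By the choice of $h_n$ and by (4),

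$$
\widehat p_{i,n}(\boldsymbol x)\ge t\iff C_i(n)\le h_n\iff Z_n/k_n\ge1. \tag{7}
$$

On $S_n$, the function $M_i$ differs from $M_i(\boldsymbol x)$ by at most $h_n$, so the continuity of $g_i$ gives $\sup_{\boldsymbol y\in S_n}|f_i(\boldsymbol y)-f_i(\boldsymbol x)|\to0$. The count $Z_n$ is binomial with $n$ trials and success probability $\pi_iP_i(S_n)$. Therefore

$$
\mathrm E\,\frac{Z_n}{k_n}=\frac{\pi_i}{t}\cdot\frac1{\lambda_d(S_n)}\int_{S_n}f_i(\boldsymbol y)\,\mathrm d\boldsymbol y\to\frac at,
\qquad
\operatorname{Var}\frac{Z_n}{k_n}\le\frac1{k_n}\,\mathrm E\,\frac{Z_n}{k_n}\to0.
$$

By Chebyshev's inequality, $Z_n/k_n\to a/t$ in probability. By (7), $\mathrm P(\widehat p_{i,n}(\boldsymbol x)\ge t)$ thus tends to $1$ for $0<t<a$ and to $0$ for $t>a$. Since $\widehat p_{i,n}(\boldsymbol x)\ge0$, this proves (5).

If the limits in (5) are positive for $i=1,2$, then both volumes are positive and finite with probability tending to one. On that event their ratio equals $\widehat p_{2,n}(\boldsymbol x)/\widehat p_{1,n}(\boldsymbol x)$, and (6) follows. □

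**Proof of Corollary 3.3:** For each $\boldsymbol x$, the index $c_n(\boldsymbol x)$ maximises $\widehat p_{i,n}(\boldsymbol x)$. As there are finitely many groups, (5) shows that it also maximises $\pi_if_i(\boldsymbol x)$ with probability tending to one. Hence $\mathrm E[\pi_{c_n(\boldsymbol x)}f_{c_n(\boldsymbol x)}(\boldsymbol x)]$ converges to the integrable function $\max_i\pi_if_i(\boldsymbol x)$, which also bounds it from above. By Fubini's theorem, dominated convergence and (1),

$$
\mathrm P(c_n(\boldsymbol X)=Y)=\int_{\mathbb R^d}\mathrm E\big[\pi_{c_n(\boldsymbol x)}f_{c_n(\boldsymbol x)}(\boldsymbol x)\big]\,\mathrm d\boldsymbol x\to1-R^*. \qquad\square
$$
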